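# Post-selection can replace coherence in resolving a jump

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum model can sharpen a decision boundary with deeper shots, with more shots, or by discarding runs. Here we determine what the three achieve together for the jump $\mathrm{sign}(\sin x)$. Consider all adaptive procedures of $N$ shots, each with at most $E$ Pauli encodings, that accept with probability at least $q$ at every input. Let $q\to0$ with $\ell=\ln(1/q)=o((NE)^{3/2})$, and put $S=(6\pi^2\ell)^{1/3}$. The least mean-squared error of the expected accepted output is asymptotic to

$$\frac{144}{\pi\sqrt e}\,\frac{\ell}{NE}\,e^{-S}\quad\text{if }N\ll\ell^{2/3},\qquad\qquad\frac{24}{\pi^2}\,\frac{S^2}{E\sqrt N}\,e^{-S}\quad\text{if }N\gg\ell^{2/3}.$$

Between these regimes both expressions give the correct order. Spreading the encodings over $o(\ell^{2/3})$ classically linked shots therefore costs nothing, even in the leading constant. The same formulas hold, with $\ell=\ln(ME\sqrt N)$, when the floor is replaced by a bound $M\ge2$ on the mean number of attempts. We prove the corresponding results for every $L^p$ error with $1\le p<\infty$.

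## 1 Introduction

Suppose that an input $x$ reaches a quantum model only through Pauli encoding gates. Sulimov and Lehmann [1] showed that the expected output of $N$ shots with $E$ encodings each is an entire function bounded by $\cosh^N(E\,\mathrm{Im}\,x)$. They also found an exchange rate between depth and shots: the mean-squared error on a jump is at least a constant times $1/(E\sqrt N)$. They analysed post-selection separately, for one shot, and showed that a success floor $q$ multiplies the usable degree by at most $q^{-1/2}$, up to a logarithm.

A run of many shots can be post-selected too, by accepting or rejecting its whole record. What does this do to the exchange rate? The two analyses do not combine into an answer, because a degree bound cannot tell one deep shot from many shallow ones.

We answer the question in the limit of a small floor. The floor defines a number $n\asymp\ln^{2/3}(1/q)$. Well below $n$ shots, only the total number of encodings matters. Well above $n$ shots, the square-root penalty returns. In both regimes we find the optimal error with its leading constant (Theorem 1), and we do the same when the budget is the mean shot overhead (Theorem 2). For one shot, the bounds of [1] allow a gain polynomial in $1/q$. The true gain is only exponential in the cube root of $\ln(1/q)$.

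Earlier work on rational approximation of jumps and kinks mostly leaves the denominator free. Newman [2] found the root-exponential rate for $|x|$, Vyacheslavov [3] the exact order for the sign function and its primitives in $L^p$, and Stahl [4] the asymptotic formula $8e^{-\pi\sqrt d}$ for $|x|$ at degree $d$. Post-selected quantum algorithms realise such approximations [5, 6] when their success probability is ignored. Bounded denominators have been explored numerically [7], and meromorphic approximation under growth restrictions is a related classical subject [8]. Our results have the precision of Stahl's formula, but they constrain the denominator and cover adaptive multi-shot procedures. The proofs borrow Newman's product, tapered node clustering [3, 9, 10], duality against the Blaschke product of the poles (as in [11]), and tests that exclude one candidate input at a time [6, 12].

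## 2 Results

### 2.1 One formula prices depth, shots and the floor

An *$(N,E)$-procedure* runs at most $N$ shots, each of range at most $E$. As in [1], a Pauli encoding has range 1 and the ranges within a shot add. Ancillas, channels, feed-forward, classical randomness and adaptive choices between shots are allowed, provided that none depends on $x$ directly. At the end the procedure either rejects, or accepts and outputs $F\in[-1,1]$. Write

$$D(x)=\Pr\nolimits_x[\text{accept}],\qquad P(x)=\mathbb E_x[F\,\mathbf 1_{\text{accept}}],\qquad f=P/D,$$

and put $T=NE$ and $V=NE^2$.

The target is $g(x)=\mathrm{sign}(\sin x)$. For a fixed $1\le p<\infty$, the error of the procedure is

$$\frac1{2\pi}\int_{-\pi}^{\pi}|f-g|^p\,dx .$$

For $p=2$ this is the mean-squared error. For $p=1$ and outputs $\pm1$ it is twice the probability that a uniformly random input is mislabelled when the procedure is repeated until it accepts. Let $\mathcal E_p(N,E,q)$ be the infimum of the error over all $(N,E)$-procedures with $D\ge q$ everywhere.

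Given $\ell>0$, define

$$S=(3\pi^2p\,\ell)^{1/3},\qquad n=\frac{S^2}{\pi^2p},\qquad \lambda=\max\left\{\frac{2n}{eT},\ \sqrt{\frac{2n}{eV}}\right\}.\tag{1}$$

With $\langle\cdot\rangle$ the average over a period, let

$$K_p=\frac{\sqrt e}{\pi}\,\big\langle(4+4\cos)^p\big\rangle,\qquad\text{so that}\quad K_1=\frac{4\sqrt e}\pi,\quad K_2=\frac{24\sqrt e}\pi .$$

**Theorem 1 (Post-selected exchange rate).** *Let $\ell=\ln(1/q)$, and take any sequence of budgets with $\ell\to\infty$ and $\ell=o(T^{3/2})$. Then*

$$K_p-o(1)\ \le\ \frac{\mathcal E_p(N,E,q)}{S\lambda e^{-S}}\ \le\ O(1).$$

*If $N/n\to0$ or $N/n\to\infty$, the ratio tends to $K_p$.*

Table 1 gives the case $p=2$. For $N=1$ the outputs are exactly the ratios of real trigonometric polynomials of degree at most $T$ with $|P|\le D$ and $q\le D\le1$ [1]. In that case Theorem 1 is also a theorem on rational approximation with a bounded denominator ratio.

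**Table 1: Least mean-squared error on the jump.** Here $S=(6\pi^2\ell)^{1/3}$. The first row combines [1, Corollary 3] with Lemma 2 below. The other rows assume the hypotheses of Theorem 1.

| Regime | Error |
|---|---|
| no post-selection | $\Theta\big(1/(E\sqrt N)\big)$ |
| $N\ll\ell^{2/3}$ | $\sim\dfrac{144}{\pi\sqrt e}\,\dfrac{\ell}{NE}\,e^{-S}$ |
| $N\gg\ell^{2/3}$ | $\sim\dfrac{24}{\pi^2}\,\dfrac{S^2}{E\sqrt N}\,e^{-S}$ |

### 2.2 Post-selection replaces coherence

Without post-selection, dividing $T$ encodings among $N$ shots raises the mean-squared error by a factor of order $\sqrt N$. Dividing two instances of Theorem 1 shows that a small floor postpones this loss.

**Corollary 1 (Cutting the circuit).** *Under the hypotheses of Theorem 1, the ratio $\mathcal E_p(N,E,q)/\mathcal E_p(1,NE,q)$ tends to $1$ if $N/n\to0$. It is asymptotic to $\sqrt{eN/(2n)}$ if $N/n\to\infty$.*

Our optimal procedure proposes a label and then rules out about $n/2$ inputs that lie just on the other side of the jump. It accepts only if every test succeeds. The success probabilities multiply, so groups of tests can run in separate shots. Efficiency is lost only when each shot has a bounded number of inputs to rule out.

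### 2.3 A low floor buys little resolution

For one shot and $\ell=c\ln^3T$, Theorem 1 gives $\mathcal E_2=T^{-1-(6\pi^2c)^{1/3}+o(1)}$. Since $\mathcal E_2$ is monotone in $q$, this fixes the price of a better exponent.

**Corollary 2 (Price of a better exponent).** *Fix $a>0$. As $T\to\infty$, the threshold floor at which one shot of range $T$ reaches mean-squared error $T^{-1-a}$ satisfies*

$$\ln(1/q)\sim\frac{a^3}{6\pi^2}\ln^3T .$$

The overhead is thus quasi-polynomial, whereas the bounds of [1] do not exclude a floor of order $T^{-2a}$.

Post-selection also loses to plain repetition when shots are budgeted by the floor. With $N/q$ shots and no post-selection, Lemma 2 gives mean-squared error $O(\sqrt{q/V})$. In the regime of Theorem 1 this is smaller than $\mathcal E_2(N,E,q)$ by a factor $q^{1/2-o(1)}$.

### 2.4 A bounded mean overhead gives an unbounded gain

The comparison changes when attempts are averaged over inputs, because acceptance needs to be rare only near the jump. Let $\bar{\mathcal E}_p(N,E,M)$ be the infimum of the error over $(N,E)$-procedures with $\frac1{2\pi}\int_{-\pi}^{\pi}dx/D\le M$.

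**Theorem 2 (Mean overhead).** *Let $M\ge2$, $T\to\infty$ and $\ln M=o(T^{3/2})$. Then the conclusions of Theorem 1 hold for $\bar{\mathcal E}_p(N,E,M)$, with $\ell=\ln(M\sqrt V)$ in (1).*

In particular, two attempts on average give

$$\bar{\mathcal E}_2(N,E,2)=V^{-1/2}\exp\!\big(-(1+o(1))(3\pi^2\ln V)^{1/3}\big).$$

Without post-selection the error is at least $0.21\,V^{-1/2}$ [1, Corollary 3]. The exponent is unchanged, but the gain exceeds every power of $\ln V$.

### 2.5 The lower bound is local

Both lower bounds come from a statement about analytic functions on a disc. It uses the acceptance probability at a single input close to the jump.

**Proposition 1 (Local bound).** *Fix $\theta\in\mathbb R$ and let $\ell\to\infty$, with $S$ and $n$ as in (1). For each $\ell$, let $P$ and $D$ be analytic near the closed unit disc and bounded there by $e^{-S}$. On $[-1,1]$ let them be real, with $|P|\le D$ and $D>0$. Put $f=P/D$, and suppose that*

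1. *$\ln(1/D(t_0))\le\ell+\theta n+o(n)$ for some real $t_0$ with $|t_0|\le e^{-S^{3/2}}$;*
2. *$\int_{-1}^1|f(t)-\mathrm{sign}\,t|^p\,dt=O(Se^{-S})$.*

*Then, for every fixed $\varepsilon\in(0,1)$,*

$$\int_{-\varepsilon}^{\varepsilon}|f(t)-\mathrm{sign}\,t|^p\,dt\ \ge\ (\pi K_p-o(1))\,Se^{-S-\theta}.$$

The cube root has a simple origin. Resolving $S$ logarithmic scales takes of order $S$ poles per scale, and by Jensen's formula a typical pole adds of order $S$ to $\ln(1/q)$. The exact constant comes from two contour rotations, first to the imaginary axis and then to the diagonal. Positivity supplies a factor 2 in each.

## 3 Discussion

For a jump, the three resources separate cleanly. The floor alone sets the exponential factor $e^{-S}$. Depth and shots enter only through the length $\lambda$, which measures how steeply an acceptance probability can rise from a zero of order $n$. The two limiting forms $e^{T|\mathrm{Im}\,x|}$ and $e^{V(\mathrm{Im}\,x)^2/2}$ of the master bound of [1] determine this length exactly in their respective regimes.

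Several cases remain open. We obtain only the order of the error when $N\asymp n$. Theorem 1 does not cover a fixed floor, or the range $\ell\gtrsim T^{3/2}$ in which the number of poles becomes comparable to the degree. The constants belong to a jump of full height. For the target $0.9\,g$ used in [1] we obtain the same orders but no constants (Methods). All the results are asymptotic and concern capacity. The constructions assume noiseless circuits, and we have not tested them on hardware.

## 4 Methods

### Conventions

We use two facts from [1].

- **Master bound** [1, Theorem 1]. For an $(N,E)$-procedure, $P$ and $D$ are entire, and $|P(z)|,|D(z)|\le\cosh^N(E\,\mathrm{Im}\,z)$. This is at most both $e^{T|\mathrm{Im}\,z|}$ and $e^{V(\mathrm{Im}\,z)^2/2}$.
- **Realisability** [1, Methods]. Any three non-negative trigonometric polynomials of degree at most $E$ that sum to 1 are the outcome probabilities of a circuit with $E$ Pauli encodings.

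Put $\gamma=1/p$, so that $\ell=\gamma S^3/(3\pi^2)$ and $n=\gamma S^2/\pi^2$. In both theorems $S\to\infty$ and $n=o(T)$. Positive constants $c,C$ may depend on $p$ and on parameters declared fixed. We pass to subsequences freely.

### Proof of Proposition 1 (local bound)

Let $U$ be the upper half of the open unit disc.

**Lemma 1 (Weighted pole count).** *For $P,D$ as in Proposition 1, there is a function $\Phi$, analytic on $U\cup(-1,1)$, with the following properties.*

*(a) $\Phi(-\bar z)=\overline{\Phi(z)}$, $\Phi\ge0$ on the imaginary axis, and $|\Phi|=1$ on $(-1,1)$.*

*(b) The functions $\Phi(z)$, $\Phi(z)f(z)$ and $\Phi(z)f(-z)$ are analytic and bounded by 1 in $U$. Their boundary values on the arc have modulus at most $e^{-S}$ almost everywhere.*

*(c) If $b\ge S>1$ and $t_0\in[-e^{-b},e^{-b}]$, then*

$$\int_0^S s\,\ln\frac1{|\Phi(e^{-s+i\pi/4})|}\,ds\ \le\ \frac{\pi^2}4\,\frac b{b-1}\,\ln\frac1{D(t_0)} .$$

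*Proof.* Let $A$ be the Blaschke product of the zeros of $D$ in $U$, multiplied by the outer function with modulus $|D|$ on the upper semicircle and 1 on the lower. Put $A^\#(z)=\overline{A(\bar z)}$, so that $D=AA^\#$. Define

$$\Theta=A/A^\#,\qquad \Phi(z)=\Theta(z)\,\overline{\Theta(-\bar z)} .$$

This gives (a).

The function $1/A^\#$ is bounded in $U$, since $D(\pm1)\ne0$. Hence $\Theta$ and $\Theta f=P/(A^\#)^2$ are bounded and analytic there. Their moduli are at most 1 on the diameter, and equal $|D|$ and $|P|$ on the arc. The maximum principle gives (b).

For (c), let $G(z,\zeta)=\ln|(1-\bar\zeta z)/(z-\zeta)|$. A zero $\zeta=e^{-u+i\vartheta}\in U$ contributes $2G(t_0,\zeta)$ to $\ln(1/D(t_0))$. To $\ln(1/|\Theta(z)|)$ it contributes $G(z,\zeta)-G(z,\bar\zeta)$, which is the Green function of $U$.

Let $k(s-u)$ be the Green function of the upper half-plane with pole $\zeta$, summed over the two points $e^{-s+i\pi/4}$ and $e^{-s+3i\pi/4}$. Then $k$ is even and non-negative. Along a ray of angle $\vartheta'$, this Green function has $ds$-integral $2\min(\vartheta,\vartheta')(\pi-\max(\vartheta,\vartheta'))$. Adding the two rays gives $\int_{\mathbb R}k\le\pi^2/2$.

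By reflection in the unit circle, $\zeta$ contributes $k(s-u)-k(s+u)\ge0$ to $\ln(1/|\Phi(e^{-s+i\pi/4})|)$. Since $\int_0^\infty s\,[k(s-u)-k(s+u)]\,ds=u\int_{\mathbb R}k$, its contribution to the left side of (c) is at most $\frac{\pi^2}2\min(u,b)$. On the other hand,

$$G(t_0,\zeta)\ \ge\ \ln\frac{\cosh\frac{b+u}2}{\cosh\frac{b-u}2}\ \ge\ \frac{b-1}b\min(u,b).$$

The second inequality holds because the middle term is increasing and concave in $u\ge0$, vanishes at $0$, and equals $\ln\cosh b\ge b-1$ at $u=b$.

This proves (c) for the Blaschke part. The Poisson kernel at a boundary point $\zeta$ is the limit of $G(z,\rho\zeta)/(1-\rho)$ as $\rho\uparrow1$, so Fatou's lemma gives it for the outer part. ∎

*Rotating the contour.* For a function $H$ and $0<\sigma<1$, write

$$H_\vartheta(\sigma)=e^{\gamma S(1-\sigma)}H(e^{-S\sigma+i\vartheta}).$$

Suppose that $H$ is analytic and bounded by 2 in a sector of the disc, and is at most $2e^{-S}$ on its arc. Fix an integer $l\ge0$, and apply Cauchy's theorem to $S^{-1}e^{\gamma S}z^{\gamma+l/S-1}H(z)$. The arc and the region $|z|<e^{-S}$ contribute $O(1/S)$. Hence

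$$e^{i(\gamma+l/S)\vartheta}\int_0^1e^{-l\sigma}H_\vartheta(\sigma)\,d\sigma\quad\text{is the same on both edges, up to }O(1/S).\tag{2}$$

We write $\rightharpoonup$ for convergence against continuous functions with compact support in $(0,1)$. The functions $e^{-l\sigma}$ span a dense subspace of $C[0,1]$. So if $H_\vartheta$ is bounded in $L^1$ on both edges, the two functions $e^{i\gamma\vartheta}H_\vartheta$ differ by a term $\rightharpoonup0$.

*First rotation.* Let $r(z)=1-\frac12(f(z)-f(-z))$. For $0<t<1$, $r(t)\ge0$ is the average of the absolute errors at $t$ and $-t$. On the imaginary axis $\mathrm{Re}\,r=1$. Define three non-negative functions and a phase:

$$u=r_0,\qquad v=\Phi_{\pi/2},\qquad w=(|\Phi|^2)_{\pi/4},\qquad e^{i\phi(\sigma)}=e^{-i\gamma\pi/2}\Phi(e^{-S\sigma}).$$

For $t=e^{-S\sigma}$ we have

$$r(t)^p\,|dt|=Se^{-S}u(\sigma)^p\,d\sigma.\tag{3}$$

By assumption 2, $u$ is therefore bounded in $L^p$. Apply (2) to $H=r\Phi$ between the angles $0$ and $\pi/2$, divide by the phase factor at $\pi/2$, and take real parts. The case $l=0$ shows that $v$ is bounded in $L^1$. The general case then gives

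$$u\cos\phi-v\rightharpoonup0.\tag{4}$$

*Higher harmonics vanish.* Let $y=e^{-S\sigma}$, where $\sigma$ may vary with $S$ inside a compact subset of $(0,1)$. Since $u$ is bounded in $L^1$, we have $\int_1^2r(yt)\,dt\to0$. The functions $z\mapsto(r\Phi)(yz)$ are bounded by 2, so by the two-constants theorem they tend to zero locally uniformly in the upper half-plane.

On the imaginary axis $|r|\ge1$, so $\Phi(yz)\to0$ there. By Vitali's theorem, $\Phi(yz)\to0$ locally uniformly as well. Moving the path into the half-plane now gives $\int_1^e\Phi(yt)^j\,dt/t\to0$ for each $j\ge1$. Also, for $j\ge2$, the function $(r\Phi^j)_{\pi/2}$ is bounded by $2v$ and is $o(1)\,v$ on compact subsets of $(0,1)$. With (2) we obtain

$$e^{ij\phi}\rightharpoonup0\quad(j\ge1),\qquad\qquad u\,e^{ij\phi}\rightharpoonup0\quad(j\ge2).\tag{5}$$

*Second rotation.* Apply (2) to $H(z)=\Phi(z)\Phi(iz)^j$ between the angles $\pi/4$ and $\pi/2$. On the imaginary axis $\Phi(iz)$ has modulus 1, and we write $e^{i\phi'}=e^{i\gamma\pi/4}\Phi(-e^{-S\sigma})$. On the diagonal $iz=-\bar z$, so $H=|\Phi|^2\,\overline\Phi^{\,j-1}$.

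The case $j=1$, $l=0$ shows that $w$ is bounded in $L^1$. Since $\Phi\to0$ on the diagonal, uniformly for $\sigma$ in compact subsets of $(0,1)$,

$$v\cos\phi'-w\rightharpoonup0,\qquad\qquad v\,e^{ij\phi'}\rightharpoonup0\quad(j\ge2).\tag{6}$$

*Positivity.* Along a subsequence, $u,v,w$ converge to measures $\mathsf u,\mathsf v,\mathsf w$ on $(0,1)$. Let $\psi$ be even, continuous and $2\pi$-periodic. Approximating it by cosine polynomials, (4) and (5) give

$$u\,\psi(\phi)\rightharpoonup\langle\psi\rangle\,\mathsf u+2\langle\psi\cos\rangle\,\mathsf v .$$

The limit is non-negative when $\psi\ge0$. Letting $\psi$ concentrate at $\pi$ shows that $\mathsf u\ge2\mathsf v$. The same argument applied to (6) gives $\mathsf v\ge2\mathsf w$. For $\psi\ge0$, the limit of $u\,\psi(\phi)$ is therefore at least $\langle(4+4\cos)\psi\rangle\,\mathsf w$.

Put $\kappa=\langle(4+4\cos)^p\rangle$, $\psi=(4+4\cos)^{p-1}$ and $\omega(\sigma)=2\sigma$. Let $0\le\chi\le1$ be continuous with compact support in $(0,1)$. By (5), $\int_0^1(4+4\cos\phi)^p\,\omega\,d\sigma\to\kappa$. Hölder's inequality for $\int u\,\psi(\phi)\,\chi\,\omega^{1-\gamma}$ then yields

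$$\liminf\int_{\mathrm{supp}\,\chi}u^p\ \ge\ \kappa\left(\int\chi\,\omega^{1-\gamma}\,d\mathsf w\right)^{p}.\tag{7}$$

*Jensen's inequality.* Use Lemma 1(c) with $b=S^{3/2}$, assumption 1 and $\int_0^1\omega\ln\omega=\ln2-\frac12$. These give

$$\int_0^1\omega\ln(w\omega^{-\gamma})\ \ge\ \frac{\gamma S}3-\frac{\pi^2}{S^2}\big(\ell+\theta n+o(n)\big)-\gamma\big(\ln2-\tfrac12\big)=\gamma\ln\frac{e^{1/2-\theta}}2-o(1).$$

Let $I\subset(0,1)$ be a compact interval of $\omega$-mass $1-\eta$. Because $w$ is bounded in $L^1$, Jensen's inequality shows that the complement of $I$ contributes at most $\eta\ln(C/\eta)$ to the left side. Jensen's inequality on $I$ then gives

$$\liminf\int_Iw\,\omega^{1-\gamma}\ \ge\ (1-\eta)\exp\frac{\gamma\ln(e^{1/2-\theta}/2)-\eta\ln(C/\eta)}{1-\eta}.$$

Take $\chi=1$ on $I$. As $\eta\to0$, the resulting lower bound in (7) tends to $\kappa e^{1/2-\theta}/2=\frac\pi2K_pe^{-\theta}$. For large $S$, the support of $\chi$ corresponds to points $t<\varepsilon$. By convexity, the $p$-th powers of the errors at $\pm t$ sum to at least $2r(t)^p$. Equation (3) completes the proof. ∎

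### Proof of the lower bounds in Theorems 1 and 2

Under either constraint $D>0$ on the real line, since a zero of the non-negative analytic function $D$ would make $1/D$ non-integrable. We apply Proposition 1 to $W\cdot(P\circ\varphi)$ and $W\cdot(D\circ\varphi)$, for two choices of $\varphi$ and $W$.

The first choice is

$$\varphi(t)=\sqrt{2n/V}\;t,\qquad W(t)=\exp\big(-S-\tfrac n2(1-t^2)\big),\qquad\theta=\tfrac12 .$$

On $|t|=1$ we have $V(\mathrm{Im}\,\varphi)^2/2=\frac n2\mathrm{Re}(1-t^2)$. By the master bound and the maximum principle, both products are at most $e^{-S}$ on the disc.

The second choice, for a fixed $0<\rho<1$, is

$$\varphi(t)=\frac nT\,\frac{2\rho t}{1+\rho^2t^2},\qquad W(t)=\exp\Big(-S-n\,\frac{1-\rho^2t^2}{1+\rho^2t^2}\Big),\qquad\theta=1 .$$

The same bound holds, because for $|z|<1$

$$\Big|\mathrm{Im}\frac{2z}{1+z^2}\Big|=\frac{2|\mathrm{Im}\,z|\,(1-|z|^2)}{|1+z^2|^2}\ \le\ \frac{1-|z|^4}{|1+z^2|^2}=\mathrm{Re}\frac{1-z^2}{1+z^2}.$$

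Use the choice that corresponds to the larger term in (1). Then $\varphi'(0)e^{-\theta}$ equals $\lambda$ or $\rho\lambda$. Also $\varphi'/\varphi'(0)$ is a fixed positive continuous function on $[-1,1]$, and $\lambda\to0$.

Under a floor, assumption 1 holds with $t_0=0$. Under a mean overhead $M$, some $|t_0|\le e^{-S^{3/2}}$ satisfies

$$1/D(\varphi(t_0))\le CMe^{S^{3/2}}/\lambda\le CM\sqrt V\,e^{S^{3/2}},$$

which again gives assumption 1. We may suppose that the error is at most $K_pS\lambda e^{-S}$, and this gives assumption 2.

The same argument applies at the other jump, with $\pi-\varphi$ in place of $\varphi$. Adding the two contributions and letting $\varepsilon\to0$, the error is at least

$$\frac2{2\pi}\,\varphi'(0)\,(\pi K_p-o(1))\,Se^{-S-\theta}.$$

Letting $\rho\to1$ in the second case, this is $(K_p-o(1))S\lambda e^{-S}$. ∎

### Votes, exclusion tests and their positions

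Let $d=d(x)$ be the distance from $x$ to $\pi\mathbb Z$.

**Lemma 2 (Votes).** *Let $1\le Q\le T$ and $\delta=\max\{Q/T,\sqrt{Q/V}\}$. There is a test with outcome $\pm1$ whose mean has modulus at most $Cd/\delta$, and for which*

$$\frac{\Pr[\text{outcome}=-g(x)]}{\Pr[\text{outcome}=g(x)]}\le\frac1{1+cd/\delta}\qquad(d>0).$$

*If $Q\le N$ it uses at most $N/Q$ shots. Otherwise it is one circuit of range at most $T/Q$.*

*Proof.* Let $h$ be the largest even integer not exceeding $1+\min(E,T/Q)$. Let $\nu$ be the largest odd integer not exceeding $\max(1,N/Q)$. Then $h\sqrt\nu\asymp1/\delta$.

The Fejér mean $\tau$ of $g$ of degree $h-1$ is bounded by 1. By realisability it is the mean of a $\pm1$ outcome of a circuit of range $h-1$. By symmetry take $0<x\le\pi/2$, where

$$\tau'(x)=\frac{\sin^2(hx/2)}{\pi h}\Big(\frac1{\sin^2(x/2)}-\frac1{\cos^2(x/2)}\Big)\ge0 .$$

Thus $\tau\asymp\min(1,hx)$. The tail of the Fejér kernel gives $1-\tau\le C/(hx)$.

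Take the majority of $\nu$ such outcomes. The derivative of its mean with respect to $\tau$ is $\asymp\sqrt\nu\,(1-\tau^2)^{(\nu-1)/2}$, so the mean is $\asymp\min(1,x/\delta)$. For $x\ge\delta$, Chebyshev's inequality bounds its error probability by $(1-\tau^2)/(\nu\tau^2)\le C\delta/x$. These two estimates give the claims. ∎

**Lemma 3 (Exclusion).** *Suppose that $N/n\to0$ or $N/n\to\infty$. Let $m\sim n/2$ be an integer and put $b_*=3\lambda S^{-1/4}$. There is a function $H\ge0$ with*

$$H(x)\ge e^{-o(n)}\lambda^{-2m}\qquad(|x|\le b_*)$$

*such that, for any $b_1,\dots,b_m\in[-b_*,b_*]$, some $(N,E)$-procedure accepts with probability exactly*

$$H(x)\prod_{i=1}^m4\sin^2\frac{x-b_i}2 .$$

*The function $H$ does not depend on the $b_i$.*

*Proof for $N/n\to\infty$.* Put $\eta=S^{-1/4}$ and $Z=1+E^2b_*^2/\eta$. A shot aimed at a point $b$ has outcomes miss, hit and abort, with

$$\Pr[\text{miss}]=\frac{\cos^2(Ex/2)}Z,\qquad\Pr[\text{hit}]=\frac{1-\eta}Z\,\frac{\sin^2(Ex/2)}{\sin^2(x/2)}\,\sin^2\frac{x-b}2 .$$

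Both are trigonometric polynomials of degree at most $E$. Their sum is at most 1, because

$$Z\Pr[\text{hit}]\le(1-\eta)\big(|\sin(Ex/2)|+Eb_*/2\big)^2\le\sin^2(Ex/2)+E^2b_*^2/\eta .$$

The shot is therefore realisable. Aim at $b_1$ until the first hit, then at $b_2$, and so on, remaining at $b_m$ after the $m$-th hit. Accept if the $N$ shots give exactly $m$ hits and no abort. The acceptance probability has the stated form, with

$$H(x)=\binom Nm Z^{-N}\cos^{2(N-m)}\!\Big(\frac{Ex}2\Big)\left[\frac{(1-\eta)\sin^2(Ex/2)}{4\sin^2(x/2)}\right]^m .$$

Here $Vb_*^2=O(nS^{-1/2})$ and $m=o(N)$. For $|x|\le b_*$, Stirling's formula gives $H\ge e^{-o(n)}(eV/4m)^m$, and $eV/(4m)\sim\lambda^{-2}$.

*Proof for $N/n\to0$.* Choose integers $k\to\infty$ with $k\le\ln S$ and $k=o(n/N)$. Divide the points into groups of size $k$, with at most one smaller group. Spread the groups evenly over the shots. The number of groups per shot tends to infinity, so each group can be given a range $E'\sim kT/m$. Note that $E'/k\to\infty$ and $E'b_*\to0$.

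For a group of size $j$, put $c_j=4^{-j}\binom{E'}j$. Jacobi's integration-by-parts formula for Chebyshev coefficients gives

$$\frac1\pi\int_0^\pi\Big(\cos\frac x2+i\sin\frac x2\cos\vartheta\Big)^{E'}\cos j\vartheta\,d\vartheta=c_j\Big(2i\sin\frac x2\Big)^jY(x).$$

Here $Y(x)$ is the average of $(\cos\frac x2+iy\sin\frac x2)^{E'-j}$ over $y\in[-1,1]$, with density proportional to $(1-y^2)^{j-1/2}$. Consequently

$$|Y|\le1,\qquad|Y(x)-1|\le E'|x|,\qquad c_j\,|Y|\,\big|2\sin\tfrac x2\big|^j\le1 .$$

Since $c_j^{1/j}\le E'$, every $|b|\le b_*$ satisfies $(c_j|Y|)^{1/j}\,|2\sin\frac{x-b}2|\le1+E'b_*$. It follows that

$$(1+E'b_*)^{-2j}\,c_j^2\,|Y(x)|^2\prod_{i\in\text{group}}4\sin^2\frac{x-b_i}2$$

takes values in $[0,1]$. It is a trigonometric polynomial of degree at most $E'$, hence the success probability of a circuit of range $E'$.

Accept if every group succeeds. By Stirling's formula, $c_k^{1/k}\sim eE'/(4k)\sim eT/(2n)=1/\lambda$. The smaller group has $c_j\ge(E'/4k)^j$, which loses only a factor $e^{O(k)}$. This gives the bound on $H$. ∎

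**Lemma 4 (Positions).** *There are $m\sim n/2$ points $a_i\in(0,S^{-1/4}]$ with $\prod_ia_i^2\ge e^{-\ell-O(S)}$ such that $B(t)=\prod_i\big(\frac{t-a_i}{t+a_i}\big)^2$ satisfies, for every fixed $c>0$,*

$$\int_0^{S^{-1/4}}\big(2B(t)\,e^{-cS^{3/2}t}\big)^p\,dt\le\Big(\frac\pi2K_p+o(1)\Big)Se^{-S}.$$

*Proof.* Put $s_0=\frac14\ln S$ and

$$\varrho(s)=\frac\gamma{\pi^2}\Big(S-s-\ln\frac sS-\frac12\Big).$$

This function is decreasing and convex. It has bounded derivative for $s\ge s_0$ and vanishes at some $S_*\in(S-1,S)$. Let $\xi(s)=\int_s^{S_*}\varrho$. Take $a_i=e^{-s_i}$, where $s_i\in[s_0,S_*]$ solves $\xi(s_i)=i$ for $1\le i\le m=\lfloor\xi(s_0)\rfloor$. Then $m\sim n/2$, and

$$2\sum_is_i\le2\int_0^Ss\,\varrho(s)\,ds+O(S)=\ell+O(S).$$

Write $\Gamma(y)=\ln\coth(|y|/2)$. Then $\int_{\mathbb R}\Gamma=\pi^2/2$ and $B(e^{-s})=\exp(-2\sum_i\Gamma(s-s_i))$. We claim that, uniformly for $s_0+1\le s\le S-\frac12\ln S$,

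$$\sum_i\Gamma(s-s_i)\ \ge\ \frac{\pi^2}2\varrho(s)-\ln|2\sin\pi\xi(s)|-CSe^{s_0-s}-o(1).\tag{8}$$

Fix such an $s$. Put $\varrho_0=\varrho(s)\ge c\ln S$, $\xi_0=\xi(s)$ and $J=\lfloor\sqrt{\varrho_0}\rfloor$. Regard $\Gamma(s-s')$ as a function of $\xi=\xi(s')$. Keep only the cells $[i-\frac12,i+\frac12]$ on which $s'\ge s_0$ and $\varrho(s')\ge\varrho_0/2$. Dropping the other terms lowers the sum. We compare the remaining sum with the integral over the kept cells.

*Near cells.* On the $2J+1$ cells nearest to $\xi_0$,

$$\Gamma(s-s')=\ln\frac{2\varrho_0}{|\xi-\xi_0|}+O(1/\varrho_0).$$

By the product formula for the sine and Stirling's formula, the sum minus the integral over these cells is $-\ln|2\sin\pi\xi_0|+O(1/J+J/\varrho_0)$.

*Far cells.* Since $|\Gamma'|\le\Gamma''$, the second derivative with respect to $\xi$ is $O(\Gamma''(s-s')/\varrho(s')^2)$. The midpoint-rule errors on the other kept cells therefore total at most $C\varrho_0^{-1}|\Gamma'(cJ/\varrho_0)|=O(1/J)$.

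*The integral.* In $\int\Gamma(s-s')\varrho(s')\,ds'$, bound $\varrho$ below by its tangent at $s$. Over the whole line the tangent gives $\frac{\pi^2}2\varrho_0$. The omitted range $s'\le s_0+o(1)$ contributes $O(Se^{s_0-s})$. The other omitted range lies at distance at least $c\varrho_0$ from $s$ and contributes $o(1)$. This proves (8).

For $t=e^{-s}$ in the range of (8), we obtain

$$(2B(t))^p\,t\ \le\ (1+o(1))\,\big(8\sin^2\pi\xi(s)\big)^p\,\sqrt e\,\frac sS\,e^{-S}\,e^{CS^{5/4}t}.$$

The factor $e^{-pcS^{3/2}t}$ cancels the last exponential. On this range $|\xi'|\to\infty$ while $\xi''$ stays bounded, so the oscillating factor averages to $\langle(4+4\cos)^p\rangle$. Integrating over $s$ gives $(\frac\pi2K_p+o(1))Se^{-S}$.

Elsewhere use $B\le1$. The range $s>S-\frac12\ln S$ contributes $O(\sqrt S\,e^{-S})$, and the range $s_0\le s<s_0+1$ contributes $e^{-\Omega(S^{5/4})}$. ∎

### Proof of the upper bound in Theorem 1

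Suppose first that $N/n\to0$ or $N/n\to\infty$. Fix $\varepsilon\in(0,1)$, and put

$$\mu=(1+\varepsilon)\lambda,\qquad t=|\sin x|/\mu,\qquad R=\lceil S^{3/2}\rceil .$$

Let $\alpha_i=\arcsin(\mu a_i)$, with the $a_i$ of Lemma 4. The procedure has three parts.

1. *Vote.* Run $R$ tests from Lemma 2 with $Q=n$, so that $\delta\asymp\lambda$. The first outcome is the label $L$. Reject unless all the others agree with it.
2. *Exclude.* Run Lemma 3 with $b_i=-L\alpha_i$. Also run $m$ circuits of range 1 with success probabilities $\cos^2\frac{x-L\alpha_i}2$. This part passes if all of these succeed. With probability $\frac12$, use throughout this part the circuits obtained by replacing $x$ with $\pi-x$ in the outcome probabilities.
3. *Bypass.* Independently, waive the second part with probability $\beta=e^{-\ell+\varepsilon n/8}$.

Accept and output $L$ if the votes agree and the second part passes or is waived.

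*Budget.* The votes and the circuits of range 1 use total range $o(T)$. If $N/n\to\infty$, they fit in $o(N)$ shots. If $N/n\to0$, each has range $o(E)$, and they fit in a reserve of $o(E)$ per shot. The first vote is placed first. Lemma 3 is applied to the remaining budget, which changes $\lambda$ by a factor $1+o(1)$.

*Floor.* The votes agree with probability at least $2^{-R}$. For large $S$ this gives

$$D(x)\ge2^{-R}\beta\ge e^{-\ell+\varepsilon n/9}\quad\text{for every }x.\tag{9}$$

*Error.* We have $2\sin\frac{x+L\alpha}2\cos\frac{x-L\alpha}2=\sin x+L\sin\alpha$. The second part therefore passes with probability

$$\tfrac12\big(H(x)+H(\pi-x)\big)\,\mu^{2m}\prod_i(t\pm a_i)^2,$$

with the plus sign for the correct label and the minus sign for the wrong one. The ratio of the wrong to the correct value is $B(t)\le1$. For $t\le S^{-1/4}$, Lemmas 3 and 4 show that the correct label passes with probability at least

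$$(1+\varepsilon)^{2m}e^{-\ell-o(n)}\ge e^{-\ell+\varepsilon n/2}.$$

Now $|f-g|$ is at most twice the odds of a wrong label among accepted runs. Using only $\beta\le e^{-\ell+\varepsilon n/4}$, we find

$$|f-g|\le2B(t)\,e^{-cS^{3/2}t}+4e^{-\varepsilon n/4}\qquad(t\le S^{-1/4}).\tag{10}$$

For larger $t$ the votes alone give $|f-g|\le2(1+cd/\lambda)^{-R}$, which contributes $\lambda e^{-\Omega(S^{5/4})}$ to the error. The last term of (10) is negligible by Minkowski's inequality, since $n\gg S$.

The region $t\le S^{-1/4}$ consists of four one-sided neighbourhoods of the jumps, on each of which $|dx|=(1+o(1))\mu\,dt$. By Lemma 4 the error is at most

$$\frac{4\mu}{2\pi}\Big(\frac\pi2K_p+o(1)\Big)Se^{-S}=(1+\varepsilon)(K_p+o(1))\,S\lambda e^{-S}.$$

Letting $\varepsilon\to0$ gives the constant in both regimes.

*The intermediate regime.* Suppose that the ratio in Theorem 1 tends to infinity along a sequence with $N\asymp n$. Use only $N'$ of the shots, where $N/N'\to\infty$ more slowly than that ratio and slowly enough that $n=o(N'E)$. The case already proved bounds the ratio by $O(N/N')$, a contradiction. ∎

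### Proof of the upper bound in Theorem 2

Take $\ell=\ln(M\sqrt V)$ in the same construction. If $T<n^2$, then $\ln V=o(n)$, and (9) already gives $D\ge1/M$.

If $T\ge n^2$, add $\lceil2\ell\rceil$ further votes from Lemma 2 with $Q=n^2$. Waive the second part also when these further votes are unanimous. Since $\ell=O(n^{3/2})$, they fit in a reserve of the same kind as before. Their scale $\delta'$ lies between $c\lambda$ and $Cn\lambda$.

For $t\le S^{-1/4}$ each further vote has mean $o(1)$, so unanimity has probability at most $2(\frac12+o(1))^{2\ell}\le e^{-\ell}$. The total waiver probability there stays below $e^{-\ell+\varepsilon n/4}$. The waiver is independent of the label, so (9), (10) and the error estimate remain valid.

If $d\ge Cn^3\lambda$, Lemma 2 and a union bound show that all votes are correct with probability at least $\frac34$, and the run is then accepted. The remaining inputs have measure $O(n^3\lambda)=O(n^4/\sqrt V)$. By (9), for large $S$,

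$$\frac1{2\pi}\int_{-\pi}^{\pi}\frac{dx}D\ \le\ \frac43+O\Big(\frac{n^4}{\sqrt V}\Big)\,M\sqrt V\,e^{-\varepsilon n/9}\ \le\ M .$$

The intermediate regime follows as before. Discarding shots changes $\ell$ by $O(\ln n)$, and hence changes $S$ by $o(1)$. ∎

### The target $0.9\,g$

Scaling the output gives upper bounds of order $S\lambda e^{-S}$. For the lower bounds, take $r(z)=0.9-\frac12(f(z)-f(-z))$ in the proof of Proposition 1. The function $u$ may now change sign, so the inequality $\mathsf u\ge2\mathsf v$ is lost. We still have $u\cos\phi\rightharpoonup0.9\,\mathsf v$ and $\mathsf v\ge2\mathsf w$, and Hölder's inequality gives (7) for $|u|^p$ with $1.8^p$ in place of $\kappa$. The rest of the proof is unchanged. Under the hypotheses of either theorem, the optimal error for this target is therefore $\Theta(S\lambda e^{-S})$.
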